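# Online Batch Selection from Forward Passes: A Dichotomy Between √n and n Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Online batch selection lowers the cost of training by backpropagating only $k$ of $n$ candidate samples. Thinning methods show that a well-chosen subset can beat uniform sampling, but they read the very gradients that selection is meant to skip. We determine what selection can achieve when a forward pass reveals only a loss and one directional derivative.

Suppose that the eigenvalues of the gradient covariance are bounded by a known sequence $(\lambda_i)$, with unknown eigenvectors and arbitrary dimension. Suppose also that one-dimensional marginals of the noise have comparable $L^1$ and $L^2$ norms. For $\sqrt n\le k\le n$, we give a reference-model-free, group-wise rule whose **unweighted** subset average estimates the gradient at the minimax rate among all algorithms with the same numbers of passes. The smallest equal-weight budget that preserves the full-batch error $O(n^{-1/2})$ has order $\sqrt n$ if $\sum_i\sqrt{\lambda_i}<\infty$, and order $n$ otherwise. For high-dimensional Gaussian noise with a power-law spectrum, averaging the top samples under any sample-wise score needs order $n$, even with a perfect reference model.

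A weighted variant needs only the covariance bound and covers all budgets, at the price of a logarithmic factor in backward passes when $k<\sqrt n$. The same trade-off governs smooth nonconvex training, with a lower bound that applies outside a logarithmic window around the full-batch error.

## 1 Introduction

Training a large neural network takes an enormous number of gradient evaluations, many of them on redundant samples. Online batch selection responds by running a forward pass on a large batch and backpropagating only a small part of it.

Early rules rank samples by loss or gradient norm (Loshchilov & Hutter, 2015; Katharopoulos & Fleuret, 2018). Later rules rank them with a reference model (Mindermann et al., 2022). Hong et al. (2024) argued that sample-by-sample rankings waste the budget on redundancy. Their method, DivBS, chooses the subset jointly so that its orthogonalized gradient features represent the batch. Their experiments suggest that a small subset can replace the batch, that it should be chosen as a group, and that no reference model is needed.

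Existing theory does not establish these claims. The guarantee stated for DivBS concerns a surrogate objective and is incorrect (Section 3.1). Thinning improves on uniform sampling for approximately low-rank gradients (Carrell et al., 2025), but it takes all the gradients as input, so it saves no backward pass within the batch.

We therefore charge the selector for what it learns. A forward pass returns a loss and one directional derivative, and only a backward pass returns a gradient. Given a known bound $\lambda$ on the covariance spectrum, one explicit function $V(n,k)$ describes the trade-off. Our contributions are as follows.

- **Optimal selection with equal weights.** Under an $L^1$–$L^2$ condition on the noise and for $k\ge\sqrt n$, one forward pass per candidate yields a subset whose plain average has error $O(\sqrt V)$. No algorithm does better in the worst case. Full-batch accuracy then needs order $\sqrt n$ or order $n$ selected samples, according to whether $\sum_i\sqrt{\lambda_i}$ converges.
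- **Group-wise selection is necessary.** For high-dimensional Gaussian noise with a power-law spectrum, the average of the top $k$ samples under any sample-wise score gains at most a power of $\log(2n/k)$ over uniform sampling.
- **Consequences for training.** For smooth nonconvex objectives with $\lambda_i=i^{-a}$, $a>2$, and the same noise condition, equal-weight selection finds an $\epsilon$-stationary point with $O(\epsilon^{-4})$ forward and $O(\epsilon^{-3})$ backward passes. With weights, the noise condition is unnecessary and the optimal dimension-free backward count is $\Theta(\epsilon^{-2-2/a})$. For $1<a<2$, any algorithm with $O(\epsilon^{-4})$ forward passes needs $\epsilon^{-4}$ backward passes, up to logarithms.

## 2 Background: Online Batch Selection

Let $F(\theta)=\mathbb E f(\theta;z)$ on $\mathbb R^d$, with i.i.d. samples $z$. At a fixed $\theta$, write $u=\nabla f(\theta;z)$, $\mu=\mathbb Eu=\nabla F(\theta)$ and $\Sigma=\operatorname{Cov}(u)$. An algorithm has two operations.

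- A **forward pass**, or *probe*, in a chosen direction $w$ returns $f(\theta;z)$ and $\langle u,w\rangle$. Forward-mode differentiation computes both.
- A **backward pass** returns $f(\theta;z)$ and $u$.

A sample is *selected* if it receives a backward pass. An *equal-weight selector* outputs $\bar u_S=|S|^{-1}\sum_{i\in S}u_i$, where $S$ is the set of all selected samples. This is the update used by Hong et al. A *general algorithm* may revisit samples adaptively and output any vector.

Fix a summable sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\lambda_1>0$. A positive semidefinite matrix has *spectrum at most $\lambda$* if its $i$-th largest eigenvalue is at most $\lambda_i$ for every $i$. We say the same of a law with such a covariance. Algorithms know $\lambda$, but not $\mu$ or $\Sigma$. Upper bounds hold in every dimension, and lower bounds may choose the dimension.

Write $\|w\|_M^2=w^\top Mw$. The noise is **$\kappa$-regular**, for a known $\kappa\in(0,1]$, if
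$$
\mathbb E|\langle w,u-\mu\rangle|\ge\kappa\|w\|_\Sigma\qquad\text{for all }w.
$$
Gaussian noise is $\sqrt{2/\pi}$-regular. By Hölder's inequality, noise with kurtosis at most $\kappa^{-2}$ in every direction is $\kappa$-regular. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Method: Probed Batch Selection

### 3.1 Motivation

A *sample-wise rule* gives sample $i$ a score $s(z_i,\zeta_i)$, where the $\zeta_i$ are i.i.d. random seeds. It keeps the $k$ highest scores and breaks ties at random. The function $s$ is arbitrary. It may use the sample's full gradient, the true $\mu$ and $\Sigma$, or any reference model.

**Proposition 3.1.** *Let $u$ be Gaussian with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $1\le k<n$. Every sample-wise rule satisfies*
$$
\mathbb E\|\bar u_S-\mu\|\ge c\Big(\frac1k\sum_{50\log(2n/k)<i\le d}\lambda_i\Big)^{1/2}.
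$$

For $\lambda_i=i^{-a}$ with $a>1$ and large $d$, error $O(n^{-1/2})$ therefore forces $k=\Omega(n)$.

This supports the group-wise viewpoint, but the analysis of DivBS cannot supply the converse. Its objective is $\sqrt{\operatorname{rank}S}$ times the length of the projection of $\sum_i u_i$ onto the selected span. Such projection objectives need not be submodular (Das & Kempe, 2011).

For example, take $u_{1,2}=\delta e_0\pm e_1$ and $u_{3,4,5}=2\delta e_0+w_{3,4,5}$. Here the $w_j$ are unit vectors that sum to zero and are orthogonal to $e_0,e_1$. The pair $u_1,u_2$ spans the batch sum $8\delta e_0$. With budget two, greedy starts with one of $u_3,u_4,u_5$ and attains only an $O(\delta)$ fraction of the optimum. Thus Propositions 3.2 and 3.3 of Hong et al. fail as stated, and we do not use them.

### 3.2 Objective

We work directly with the gradient error. For integers $1\le k\le n$, define
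$$
\mathsf H_j=\sum_{i\le j}\sqrt{\lambda_i},\qquad \mathsf T_j=\sum_{i>j}\lambda_i,\qquad r=\min(\lfloor n/k\rfloor,k),
$$
$$
\boxed{\;V=V(n,k)=\frac{\mathsf H_r^2}{n}+\frac{\mathsf T_r}{k}.\;}\tag{1}
$$
In the worst case, the full batch has mean squared error $\mathsf T_0/n\le V$, and a uniform subset has $\mathsf T_0/k$. In (1), the leading $r$ directions benefit from all $n$ candidates but must share one scalar per candidate. The remaining directions benefit only from the selected samples.

### 3.3 Optimization

Given $\rho>0$ and $M\succeq\rho I$, let $P=I-\rho M^{-1}$. This is a soft projection onto the leading eigenvectors of $M$. One probe of a vector $g$ gives
$$
Y_M(g)=\langle g,M^{-1/4}\zeta\rangle\,PM^{1/4}\zeta,\qquad \zeta\sim N(0,I),
$$
with a fresh $\zeta$ at every use. The Gaussian fourth-moment formula yields
$$
\mathbb EY_M(g)=Pg,\qquad 
\mathbb E\|Y_M(g)-Pg\|^2=\operatorname{tr}(P^2M^{1/2})\,g^\top M^{-1/2}g+\|Pg\|^2.\tag{2}
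$$
By Cauchy–Schwarz, the last term is at most the one before it.

**Algorithm 1 (equal weights, $\sqrt n\le k\le n$).** Set $m=\lfloor k/6\rfloor$ and $\rho=D^2k^2V/n$, where $D=C\kappa^{-4}$ with $C$ large. If $m=0$, select one sample and stop. Otherwise run the following steps, always using fresh candidates.

1. *Learn the geometry.* Select $2m$ candidates and put $y_i=(u_{2i-1}-u_{2i})/\sqrt2$. Let
$$
\mathcal D=\Big\{w:\ \frac1m\sum_{i\le m}\min(|\langle w,y_i\rangle|,1)+\sqrt\rho\,\|w\|\le0.3\kappa^2\Big\}.
$$
Choose $M$ such that $M-\rho I\succeq0$ has spectrum at most $\lambda$ and
$$
\{\|w\|_M\le\kappa^2/8\}\subseteq\mathcal D\subseteq\{\|w\|_M\le\kappa\}.\tag{3}
$$
If no such matrix exists, take $M=\rho I$.
2. *Locate the target.* Select $m$ candidates, with mean gradient $\bar x$. Probe $n-5m$ others and set $\hat\mu=\bar x+(n-5m)^{-1}\sum_tY_M(u_t-\bar x)$.
3. *Cancel redundancy.* Draw $J$ uniformly from $\{0,\dots,m-1\}$. Repeat $J$ times: form $e=\sum_{i\in S}(u_i-\hat\mu)$, probe two candidates along $M^{-1/2}e$, and select the one with the smaller directional derivative.

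The residual $e$ records what the subset over-represents. Step 3 prefers the candidate that offsets it, so each score depends on the samples already chosen.

### 3.4 Realization without Regularity

Equal weights need an assumption beyond the covariance. If $u=\sqrt{2k\lambda_1}\cdot\mathrm{Bernoulli}(1/(2k))$, every average of at most $k$ samples misses the mean by at least $\sqrt{\lambda_1/(2k)}$. Rare classes therefore call for weights.

**Algorithm 2 (weights, $1\le k\le n$).** Set $\beta=k/n$, $\rho=nkV/r$ and $C_0=0$. Select one extra sample $u_0$ and write $g_t=u_t-u_0$. For $t=1,\dots,n$:

1. Put $M=C_{t-1}+\rho I$. With a fresh $\zeta\sim N(0,I)$, use one probe to compute $p=\min\{1,\ \beta+\langle g_t,M^{-1/2}\zeta\rangle^2\}$.
2. Draw $\chi\sim\mathrm{Bernoulli}(p)$ and select the sample if $\chi=1$. Set $C_t=C_{t-1}+(\chi/p)g_tg_t^\top$.
3. If $p=1$, set $\hat g_t=g_t$. Otherwise set $\hat g_t=Y_M(g_t)+(\chi/p)(I-P)g_t$.

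Output $\hat\mu=u_0+n^{-1}\sum_t\hat g_t$.

### 3.5 Discussion

Neither algorithm uses a reference model or computes the gradient of a rejected sample. The score in Algorithm 2 is a soft form of the orthogonalization in DivBS: it discounts directions that the selected gradients already cover. Since $P$ has the same range as $C_{t-1}$, the output is a linear combination of selected gradients.

## 4 Performance Guarantees

All proofs are in Appendix B.

### 4.1 Performance on a Single Batch

**Theorem 4.1.** *Let $\sqrt n\le k\le n$, and let the noise be $\kappa$-regular with spectrum at most $\lambda$. Algorithm 1 uses at most $n$ candidates, probes each at most once, and selects at most $k$. Its plain average satisfies*
$$
\mathbb E\|\bar u_S-\mu\|\le C_\kappa\sqrt{V(n,k)},
$$
*where $C_\kappa$ depends only on $\kappa$.*

**Theorem 4.2.** *Let $1\le k\le n$. For every general algorithm with at most $cn$ forward and $ck$ backward passes, there is a law with spectrum at most $\lambda$ on which*
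$$
\mathbb P\big(\|\hat\mu-\mu\|\ge c\sqrt{V(n,k)}\big)\ge1/2.
$$
*If $k\ge\sqrt n$, the law can be taken Gaussian, and the conclusion also holds with budgets $n$ and $k$.*

Call a budget $k(n)$ *lossless* if some equal-weight selector with at most $n$ forward and $k(n)$ backward passes has expected error $O(n^{-1/2})$, uniformly over dimensions and $\kappa$-regular laws with spectrum at most $\lambda$.

**Corollary 4.3 (dichotomy).** *Fix $\lambda$ and $\kappa\le\sqrt{2/\pi}$.*

1. *If $\sum_i\sqrt{\lambda_i}<\infty$, then $\lceil\sqrt n\rceil$ is lossless, and every lossless budget is $\Omega(\sqrt n)$.*
2. *If $\sum_i\sqrt{\lambda_i}=\infty$, every lossless budget is $\Omega(n)$. This remains true for general algorithms.*

### 4.2 Performance under Heavy Tails and Imbalance

**Theorem 4.4.** *Let $1\le k\le n$, and assume only that the spectrum is at most $\lambda$. Algorithm 2 is unbiased and satisfies $\mathbb E\|\hat\mu-\mu\|^2\le CV(n,k)$. It uses at most $2n$ forward passes and, in expectation, at most $Ck\log(2+n/k^2)$ backward passes. For $\lambda_i=i^{-a}$ with $a>1$, the last bound improves to $O_a(k)$.*

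### 4.3 Performance on Nonconvex Training

Assume that $\nabla F$ is $L$-Lipschitz, that $F(0)-\inf F\le\Delta$, and that the noise has spectrum at most $\lambda$ at every $\theta$. The eigenvectors may vary with $\theta$. No smoothness bound is assumed for individual losses. An algorithm *succeeds* if it outputs a point with $\|\nabla F\|\le\epsilon$ with probability at least $2/3$. It may query the same sample at different points.

**Theorem 4.5.** *Let $K=L\Delta/\epsilon^2\ge C$ and $1\le k\le n$.*

1. *Suppose that $k\ge\sqrt n$, the noise is $\kappa$-regular everywhere, and $V(n,k)\le c_\kappa\epsilon^2$ for a small $c_\kappa>0$. Then normalized SGD on the subsets of Algorithm 1 succeeds with $O(Kn)$ forward and $O(Kk)$ backward passes.*
2. *If $V(n,k)\le c\epsilon^2$, normalized SGD with Algorithm 2 succeeds with $O(Kn)$ forward and $O(Kk\log(2+n/k^2))$ backward passes. For $\lambda_i=i^{-a}$, the latter is $O_a(Kk)$.*
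3. *If*
$$
V(n,k)\ge C\Big(\epsilon^2+\frac{\lambda_1\log^2(Kn)}{n}\Big),\tag{4}
$$
*then no algorithm with at most $cKn$ forward and $cKk$ backward passes succeeds on every instance. For $k\ge\sqrt n$, this holds even with Gaussian noise.*

### 4.4 Further Analysis

Take $\lambda_i=i^{-a}$, with $L,\Delta,\kappa$ fixed. For $k\ge\sqrt n$, summing (1) gives:

| Decay | $1<a<2$ | $a=2$ | $a>2$ |
|---|---|---|---|
| Order of $V(n,k)$ | $(n/k)^{2-a}/n$ | $\log^2(2n/k)/n$ | $1/n$ |

**Fast decay.** For $a>2$ we have $V\asymp n^{-1}+k^{-a}$ for all $k\le n$. Take $n\asymp\epsilon^{-2}$, so that training uses $O(\epsilon^{-4})$ forward passes, matching the sample bound of ordinary SGD. Part 1 of Theorem 4.5, with $k=\lceil\sqrt n\rceil$, uses $O(\epsilon^{-3})$ backward passes. Part 2, with $k\asymp\epsilon^{-2/a}$, uses $O(\epsilon^{-2-2/a})$. Part 3 with $n$ large shows that no dimension-independent number of forward passes improves this last bound.

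**Slow decay.** For $1<a<2$, apply part 3 with $n\asymp\epsilon^{-2}$ and $n/k$ a large multiple of $\log^{2/(2-a)}(1/\epsilon)$. Any algorithm with $O(\epsilon^{-4})$ forward passes then needs $\Omega(\epsilon^{-4}/\log^{2/(2-a)}(1/\epsilon))$ backward passes.

## 5 Related Work

**Coreset and batch selection.** CRAIG (Mirzasoleiman et al., 2020) and GradMatch (Killamsetty et al., 2021) bound convergence in terms of a gradient-matching error. Like DivBS, they use last-layer proxies in deep networks. We determine the attainable error for the full gradient while counting the passes used for selection.

**Herding and thinning.** Step 3 of Algorithm 1 is a preconditioned two-choice form of herding (Welling, 2009) and of the inner-product balancing rule (Aru et al., 2018). Balancing has been used to order samples for SGD (Lu et al., 2022). Carrell et al. (2025) give the closest spectral guarantees for equal-weight subsets. These methods are given the target mean, the vectors, or their kernel. Here the target and the geometry must both be learned within the budget.

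**Forward gradients.** Random directional derivatives are classical gradient estimators (Nesterov & Spokoiny, 2017; Baydin et al., 2022). Maheswaranathan et al. (2019) guide them with a gradient subspace. Square-root allocation of measurements appears in Kukliansky & Shamir (2015), and Li et al. (2026) optimize random projections using covariance information. Ciosek et al. (2025) correct many cheap gradient predictions with a few exact gradients. Their predictions use low-precision reverse mode, which lies outside our model. Algorithm 2 borrows online ridge-leverage sampling from Cohen et al. (2016), and its analysis borrows the square-root potential of AdaGrad (Duchi et al., 2011).

**Lower bounds.** Arjevani et al. (2023), building on Carmon et al. (2020), prove that order $\epsilon^{-4}$ stochastic gradients are necessary under a variance bound. We adapt their chain and its localized noise, placing a spectral estimation problem in each link and counting the two kinds of passes separately.

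## 6 Conclusion

When candidates are scored by directional derivatives and the noise is regular, group-wise selection keeps full-batch accuracy with about $\sqrt n$ equally weighted samples exactly when $\sum_i\sqrt{\lambda_i}$ is finite. Otherwise every algorithm with $n$ forward passes must, in the worst case, backpropagate a constant fraction of the batch. On Gaussian power-law noise, no reference model lets an equal-weight sample-wise ranking achieve this saving.

## A Notations

| Notation | Meaning |
|---|---|
| $n$, $k$ | Number of candidates, selection budget |
| $u$, $\mu$, $\Sigma$ | Sample gradient, its mean, its covariance |
| $\mathsf H_j$, $\mathsf T_j$, $r$, $V$ | Spectral quantities in (1) |
| $M$, $\rho$, $P$ | Learned metric, ridge, and $I-\rho M^{-1}$ |
| $K$ | $L\Delta/\epsilon^2$ |

We repeatedly use $\mathsf H_r\le\sqrt{nV}$, $\mathsf T_r\le kV$ and $\operatorname{tr}\Sigma\le nV$. We also use that $X\mapsto X^{-1/2}$ reverses the positive definite order.

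## B Technical Details

### B.1 Proof of Proposition 3.1

Using the tie-breakers, transform the scores into i.i.d. uniform variables on $(0,1)$, with small values preferred. Let $q$ be the $(k+1)$-th smallest. Then $q\sim\mathrm{Beta}(k+1,n-k)$ and $\mathbb E[1/q]=n/k$. Hence $1/q\le2n/k$ with probability at least $1/2$. Condition on such a $q$.

In random order, the selected gradients $X_1,\dots,X_k$ are i.i.d. Their law has density at most $1/q$ relative to the Gaussian, so its relative entropy is at most $\log(2n/k)$.

In the eigenbasis the Gaussian is a product measure, so the relative entropies of the coordinates sum to at most $\log(2n/k)$. All but at most $50\log(2n/k)$ coordinates therefore have relative entropy at most $1/50$. By Pinsker's inequality, each of these is within $0.1$ of its Gaussian marginal in total variation.

For such a coordinate $j$ and independent copies $X,X'$, we get
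$$
\mathbb P\big(|X^{(j)}-X'^{(j)}|\ge\sqrt{\lambda_j}\big)\ge0.47-0.2>1/4.
$$
Jensen's inequality gives $\mathbb E\|X-X'\|\ge\frac14\big(\sum_{j>50\log(2n/k)}\lambda_j\big)^{1/2}$. Finally, symmetrization and the Khintchine–Kahane inequality give
$$
\mathbb E\Big\|\sum_i(X_i-\mu)\Big\|\ge c\,\mathbb E\Big(\sum_i\|X_i-X_i'\|^2\Big)^{1/2}\ge c\sqrt k\,\mathbb E\|X-X'\|.\qquad\square
$$

### B.2 Proof of Theorem 4.1

In this proof, $\lesssim$ hides constants depending only on $\kappa$. If $m=0$, then $n\le25$ and one sample has expected error at most $5\sqrt V$. Otherwise $k/12\le m\le k/6$, $n-5m\ge n/6$ and $3m\le|S|\le4m$. The stated counts follow.

Put $\tau=\sqrt{nV}$, so that $\sqrt\rho=DkV/\tau$. Since $k\ge\sqrt n$, we have $\tau\le k\sqrt V$. Also
$$
\sum_i\frac{\lambda_i}{\sqrt{\lambda_i+\rho}}\le\mathsf H_r+\frac{\mathsf T_r}{\sqrt\rho}\le2\tau.\tag{5}
$$

**Step 1: the metric.** We use the small-ball method (Mendelson, 2015). Let $M_0=\Sigma+\rho I$. By (5),
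$$
\operatorname{tr}(\Sigma M_0^{-1})\le2\tau/\sqrt\rho=2n/(Dk)\le24m/D.
$$
Let $h(w)=\mathbb E\min(|\langle w,y_1\rangle|,1)$, and let $\hat h$ be its empirical version. Symmetrization and contraction give
$$
\mathbb E\sup_{\|w\|_{M_0}\le1}|\hat h(w)-h(w)|\le4\sqrt{\operatorname{tr}(\Sigma M_0^{-1})/m}\le0.05\kappa^2.
$$
Let $\mathcal G$ be the event that this supremum is at most $0.1\kappa^2$. By bounded differences, $\mathbb P(\mathcal G^c)\le e^{-c\kappa^4m}$.

Regularity and Jensen's inequality give $\mathbb E|\langle w,y_1\rangle|\ge\kappa\|w\|_\Sigma/\sqrt2$. Since $\min(x,1)\ge x-x^2/4$,
$$
0.45\kappa\|w\|_\Sigma\le h(w)\le\|w\|_\Sigma\qquad\text{whenever }\|w\|_\Sigma\le\kappa.
$$
On $\mathcal G$, the function $\hat h(w)+\sqrt\rho\|w\|$ is therefore at least $0.35\kappa^2$ when $\|w\|_{M_0}=\kappa$. It is at most $(\sqrt2/8+0.1)\kappa^2<0.3\kappa^2$ when $\|w\|_{M_0}\le\kappa^2/8$. It is nondecreasing along rays, so $M_0$ satisfies (3).

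Thus on $\mathcal G$ the algorithm finds a feasible $M$. Comparing the inclusions (3) for $M$ and $M_0$ gives
$$
(\kappa/8)^2M_0\preceq M\preceq(8/\kappa)^2M_0.\tag{6}
$$
Write $A=M^{-1/2}$. By (5), (6) and the spectral constraint on $M-\rho I$, on $\mathcal G$ we have
$$
A\preceq(8/\kappa)M_0^{-1/2},\qquad\operatorname{tr}(A\Sigma)\lesssim\tau,\qquad\operatorname{tr}(P^2M^{1/2})\le2\tau.\tag{7}
$$
Below, $\mathbb E_{\mathcal G}X$ means $\mathbb E[X\mathbf 1_{\mathcal G}]$.

**Step 2: the target.** Let $\delta=\hat\mu-\mu$. Given the first $3m$ samples, the probe terms are i.i.d. and $\delta$ has mean $(I-P)(\bar x-\mu)$. By (2), each probe term has second moment at most $3\operatorname{tr}(P^2M^{1/2})\,\mathbb E\|u-\bar x\|_A^2$. Moreover, $(I-P)^2=\rho^2M^{-2}\preceq\sqrt\rho A$, and $\bar x$ is independent of the first $2m$ samples. Hence
$$
\mathbb E_{\mathcal G}\|\delta\|^2\lesssim\frac{\sqrt\rho\,\tau}{m}+\frac{\tau^2}{n}\lesssim V,
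\qquad
\mathbb E_{\mathcal G}\|\delta\|_A^2\lesssim\frac V{\sqrt\rho}\lesssim\frac\tau m.\tag{8}
$$

**Step 3: the residual.** For the analysis, continue the selection for $m$ rounds, with residuals $e_0,\dots,e_m$. Then $e_{j+1}=e_j+\xi_j-\delta$, where $\xi_j$ is the chosen gradient minus $\mu$. It is chosen from two fresh gradients $u,u'$. Conditionally on the past,
$$
2\,\mathbb E\langle Ae_j,\xi_j\rangle=-\mathbb E|\langle Ae_j,u-u'\rangle|\le-\kappa\|Ae_j\|_\Sigma,
\qquad
\mathbb E\|\xi_j\|_A^2\le2\operatorname{tr}(A\Sigma).
$$
Expanding the square and applying Young's inequality gives
$$
\|e_{j+1}\|_A^2\le(1+\tfrac1m)\|e_j\|_A^2+2\langle Ae_j,\xi_j\rangle+2\|\xi_j\|_A^2+(m+2)\|\delta\|_A^2.
$$
Set $W_j=\mathbb E_{\mathcal G}\|e_j\|_A^2$. By (7) and (8),
$$
W_{j+1}+\kappa\,\mathbb E_{\mathcal G}\|Ae_j\|_\Sigma\le(1+\tfrac1m)W_j+O_\kappa(\tau).\tag{9}
$$

The initial residual is a sum of $3m$ independent centered gradients, minus $3m\delta$. Bound $A$ by the deterministic matrix in (7) for the sum, and use (8) for $\delta$. This gives $W_0\lesssim m\tau$. Iterating (9) gives $W_j\lesssim m\tau$ for all $j\le m$. Summing (9) then gives $\mathbb E_{\mathcal G}\|Ae_J\|_\Sigma\lesssim\tau$.

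By (6) and $\rho A^2\preceq\sqrt\rho A$, on $\mathcal G$ every vector $e$ satisfies
$$
\|e\|=\|Ae\|_M\lesssim\|Ae\|_\Sigma+\rho^{1/4}\|e\|_A.
$$
Therefore $\mathbb E_{\mathcal G}\|e_J\|\lesssim\tau+(\sqrt\rho\,m\tau)^{1/2}\lesssim k\sqrt V$. Since $\bar u_S-\mu=e_J/|S|+\delta$, we obtain $\mathbb E_{\mathcal G}\|\bar u_S-\mu\|\lesssim\sqrt V$.

**Step 4: the bad event.** The set $S$ has at least $3m$ elements and lies in a fixed set of $5m$ samples. Thus $\mathbb E\|\bar u_S-\mu\|^2\le\frac53\operatorname{tr}\Sigma\le\frac53k^2V$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $Cke^{-c\kappa^4m}\sqrt V\lesssim\sqrt V$. $\square$

### B.3 Proof of Theorem 4.2

In the next lemma, a *measurement* returns one linear functional of a sample vector, and a *read* returns the whole vector.

**Lemma B.1.** *For any $\delta_0>0$, there are a number $U\ge V/12$ and a random law on some $\mathbb R^d$ with the following properties. Let $v$ be the mean of the law, and put $\nu=\sqrt{\lambda_1/(nU)}$.*

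1. *The vector $v$ is centered Gaussian, with $\mathbb E\|v\|^2=1$ and covariance at most $\nu I$.*
2. *With probability at least $1-\delta_0$, the law has spectrum at most $4\lambda/U$. If $k\ge\sqrt n$, the law is Gaussian.*
3. *Let a procedure make at most $q$ measurements and $b$ reads of i.i.d. samples, adaptively. Conditionally on an enlargement of its transcript, which includes its random seed, $v$ is Gaussian with covariance at most its prior covariance. The conditional mean $\bar v$ satisfies $\mathbb E\|\bar v\|^2\le q/n+4b/k$.*

*Proof.* Truncate $\lambda$ to finitely many positive terms, losing at most half of $V$. By continuity, there is $s>0$ with
$$
ns^2=\sum_i\gamma_i,\qquad\gamma_i=\min(\lambda_i/k,\ s\sqrt{\lambda_i}).
$$
Set $U_1=ns^2$ and $U_2=k^{-1}\sum_i\min(\lambda_i,\lambda_k)$.

Let $t=\lfloor n/k\rfloor$ and $j=\#\{i:\sqrt{\lambda_i}>ks\}$. Then $U_1=s\mathsf H_j+\mathsf T_j/k\ge jks^2$, so $j\le t$. It follows that
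$$
\mathsf T_t/k\le U_1,\qquad\mathsf H_t\le U_1/s+tks\le2ns,\qquad\mathsf T_k/k\le U_2.
$$
The truncated $V$ is thus at most $5U_1+U_2$, and at most $5U_1$ if $k\ge\sqrt n$. Take $U=U_1$ in the latter case and $U=\max(U_1,U_2)$ otherwise.

In both constructions below, each query is determined by earlier answers and the seed. The posterior is therefore the one obtained by treating the realized queries as fixed.

*Case $U=U_1$.* Draw $\mu\sim N(0,\operatorname{diag}\gamma)$. Samples are $(\mu+\xi)/\sqrt U$ with $\xi\sim N(0,\operatorname{diag}\lambda)$. Properties 1 and 2 hold, since $\gamma_i/U\le\sqrt{\lambda_1}/(ns)=\nu$.

Use coordinates in which $\xi$ is standard Gaussian. Each sample adds to the posterior precision of $\mu$ the orthogonal projection onto its observed directions. The total addition is at most $bI+W$, where $W\succeq0$ and $\operatorname{tr}W\le q$. Since $(X^{-1})_{ii}\ge1/X_{ii}$ for $X\succ0$, the posterior variance of $\mu_i$ is at least
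$$
\frac{\lambda_i}{\lambda_i/\gamma_i+b+W_{ii}}\ge\gamma_i-\frac{\gamma_i^2}{\lambda_i}(b+W_{ii})\ge\gamma_i-\frac bk\gamma_i-s^2W_{ii}.
$$
Summing over $i$ and applying the law of total variance gives $\mathbb E\|\bar v\|^2\le b/k+q/n$.

*Case $U=U_2$.* Let an index $\iota$ have probabilities $p_i=\min(\lambda_i,\lambda_k)/(kU)\le1/k$. For orthonormal $e_0,e_1,\dots$, put $a_i=k^{-1/2}e_0+e_i$ and $\bar a=\mathbb Ea_\iota$. Let $G$ have $d$ rows and i.i.d. $N(0,1/d)$ entries. Samples are $Ga_\iota/\|\bar a\|$, so $v\sim N(0,I/d)$.

We have $\|\bar a\|^2\ge1/k$ and $\operatorname{Cov}(a_\iota)\preceq\operatorname{diag}(p)$. The spectrum is thus at most $4\lambda/U$ whenever $\|G\|\le2$. Take $d\ge\max(n,1/\nu)$ so large that this event has probability at least $1-\delta_0$.

Enlarge the transcript by revealing every sample's index, and $G^\top w$ for each measured direction $w$. Let $\Pi$ project onto the measured directions, and let $\Pi'$ project onto the $a_i$ that were read. Conditionally, $G$ is distributed as its mean plus $(I-\Pi)G'(I-\Pi')$, where $G'$ is an independent copy. The posterior covariance of $v$ is therefore
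$$
\big(1-\|\Pi'\bar a\|^2/\|\bar a\|^2\big)(I-\Pi)/d.
$$
Now $0\le\langle\bar a,a_i\rangle\le2/k$ and $\|\sum_ic_ia_i\|^2\ge\sum_ic_i^2$. Hence $\|\Pi'\bar a\|^2\le4b/k^2$, and the posterior trace is at least $1-4b/k-q/d$. $\square$

*Proof of Theorem 4.2.* Take $\delta_0=0.1$ and $f(\theta;z)=\frac12\sqrt U\langle z,\theta\rangle$ at $\theta=0$. Let $t$ be the trace of the posterior covariance of $v$. Then $t\le1$ and $\mathbb E(1-t)\le5c$, so $t\ge1/2$ with probability at least $1-10c$.

For any estimate $\hat v$ and any $\eta>0$, the Gaussian Laplace transform gives, conditionally on the transcript,
$$
\mathbb P(\|v-\hat v\|^2\le\eta)\le e\,\mathbb Ee^{-\|v-\hat v\|^2/\eta}\le e(1+2t/\eta)^{-1/2}.
$$
For small constants $c$ and $\eta$, the gradient error exceeds $\sqrt{\eta U}/2$ with probability at least $0.9$. The law is admissible with probability at least $0.9$, so some admissible law has the required property.

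If $k\ge\sqrt n$, apply this result to $(jn,jk)$ for a fixed integer $j\ge1/c$, and use $V(jn,jk)=V(n,k)/j$. $\square$

### B.4 Proof of Corollary 4.3

Suppose $H=\sum_i\sqrt{\lambda_i}<\infty$. Then $\mathsf T_r\le\sqrt{\lambda_{r+1}}\,H\le H^2/(r+1)$. For $k\ge\sqrt n$ we have $k(r+1)\ge n$, so $V\le2H^2/n$. Theorem 4.1 gives sufficiency.

For necessity, let $u=2\sqrt{\lambda_1}\cdot\mathrm{Bernoulli}(\frac12+\frac1{4k})$. This law is $\frac{\sqrt3}2$-regular and has variance at most $\lambda_1$. A fraction with denominator at most $k$ either equals $1/2$ or differs from it by at least $1/(2k)$. Every subset average therefore has error at least $\sqrt{\lambda_1}/(2k)$, which forces $k=\Omega(\sqrt n)$.

Suppose instead that $H=\infty$ and $k/n\to0$ along a subsequence. Put $k'=\max(k,\lceil\sqrt n\rceil)$. Then $nV(n,k')\ge\mathsf H_{\lfloor n/k'\rfloor}^2\to\infty$ along it. Theorem 4.2 rules out error $O(n^{-1/2})$, already for Gaussian laws. $\square$

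### B.5 Proof of Theorem 4.4

For $X\succeq0$, define
$$
\Phi(X)=\operatorname{tr}\big((X+\rho I)^{1/2}-\sqrt\rho I\big),\quad
\Psi(X)=\rho\operatorname{tr}\big(X(X+\rho I)^{-1}\big),\quad
\Lambda(X)=\log\det(I+X/\rho).
$$
These functions vanish at zero and are increasing and concave, as traces of increasing concave functions. Also $\Phi(X+X')\le\Phi(X)+\Phi(X')$, because
$$
\tfrac{d}{ds}\Phi(X+sX')=\tfrac12\operatorname{tr}\big(X'(X+sX'+\rho I)^{-1/2}\big)
$$
decreases in $X$.

**Lemma B.2.** *Run the loop of Algorithm 2 on independent square-integrable vectors $g_t$, and put $\Gamma=\sum_t\mathbb Eg_tg_t^\top$. The errors $\hat g_t-g_t$ are martingale differences, and*
$$
\sum_t\mathbb E\|\hat g_t-g_t\|^2\le20\Phi(\Gamma)^2+\frac7\beta\Psi(\Gamma)+\operatorname{tr}\Gamma.
$$
*The expected number of selections is at most $\beta n+5\Lambda(\Gamma)$.*

*Proof.* Condition on the past and on $g=g_t$. Put
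$$
\ell=g^\top M^{-1}g,\quad\ell_+=\max(1,\ell),\quad\alpha=g^\top M^{-1/2}g,\quad R=\|(I-P)g\|^2.
$$
Then $p=\min(1,\beta+\ell Z^2)$ with $Z$ standard normal. Given $p$, the estimate is unbiased by (2).

*Variance.* We have $\mathbb P(p<1)\le\ell_+^{-1/2}$. Bounding the Gaussian density by its maximum gives
$$
\mathbb E\frac{\mathbf 1_{p<1}}p\le\min\Big(\frac1\beta,\sqrt{\frac\pi{2\beta\ell}}\Big)\le\frac1{\beta\ell_+}+1.
$$
Moreover, $\operatorname{tr}(P^2M^{1/2})\le2\Phi(C_{t-1})$ and $\|Pg\|^2+R\le\|g\|^2$. Hence (2) implies
$$
\mathbb E\|\hat g_t-g\|^2\le2\Phi(C_{t-1})\frac\alpha{\sqrt{\ell_+}}+\frac R{\beta\ell_+}+\|g\|^2.\tag{10}
$$

*Progress.* Upon selection, the increments of the three potentials satisfy
$$
\Delta_t\Phi\ge\frac{\alpha/p}{2\sqrt{1+\ell/p}},\qquad\Delta_t\Psi=\frac{R/p}{1+\ell/p},\qquad\Delta_t\Lambda=\log(1+\ell/p).
$$
The first follows by integrating the derivative of $\Phi$ and using $M+gg^\top/p\preceq(1+\ell/p)M$. The others are the rank-one inverse and determinant formulas.

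The event $|Z|\ge1$ has probability above $0.3$. On it, $p\ge\min(1,\ell)$ and $\ell/p\le\ell_+$. Since $p\log(1+\ell/p)$ increases in $p$, we get
$$
\mathbb E\Delta_t\Phi\ge\frac\alpha{10\sqrt{\ell_+}},\qquad\mathbb E\Delta_t\Psi\ge\frac R{7\ell_+},\qquad\mathbb E\Delta_t\Lambda\ge\frac{\min(1,\ell)}5.\tag{11}
$$

*Summation.* Remove the conditioning. Since $\mathbb EC_n=\Gamma$, Jensen's inequality bounds each expected final potential by its value at $\Gamma$. The conditional selection probability is at most $\beta+\min(1,\ell)$, so (11) proves the count.

Given the first $s$ rounds, $C_n-C_s$ has expectation at most $\Gamma$. By subadditivity and Jensen's inequality, $\Phi(C_n)-\Phi(C_s)$ then has conditional expectation at most $\Phi(\Gamma)$. Therefore
$$
\mathbb E\sum_t\Phi(C_{t-1})\Delta_t\Phi=\mathbb E\sum_s\Delta_s\Phi\,\big(\Phi(C_n)-\Phi(C_s)\big)\le\Phi(\Gamma)^2.
$$
Substituting (11) into (10) and summing finishes the proof. $\square$

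*Proof of Theorem 4.4.* Given $u_0$, apply the lemma with $\Gamma=n(\Sigma+\xi\xi^\top)$, where $\xi=u_0-\mu$. Subadditivity and concavity give
$$
\mathbb E\Phi(\Gamma)^2\le2\Phi(n\Sigma)^2+2n\operatorname{tr}\Sigma,\quad\mathbb E\Psi(\Gamma)\le2\Psi(n\Sigma),\quad\mathbb E\Lambda(\Gamma)\le2\Lambda(n\Sigma).
$$
Split each trace at $r$. With $\rho=nkV/r$ and $rk\le n$,
$$
\Phi(n\Sigma)\le\sqrt n\,\mathsf H_r+\frac{n\mathsf T_r}{2\sqrt\rho}\le\tfrac32n\sqrt V,\qquad\Psi(n\Sigma)\le r\rho+n\mathsf T_r\le2nkV.
$$
Thus $\hat\mu$ is unbiased and has mean squared distance at most $CV$ from the batch mean. The batch mean itself has mean squared error at most $V$.

Next, $\log(1+x)\le2\log(1+\sqrt x)$ and Jensen's inequality give
$$
\Lambda(n\Sigma)\le2r\log\Big(1+\frac{\sqrt n\,\mathsf H_r}{r\sqrt\rho}\Big)+\frac{n\mathsf T_r}\rho\le2r\log\Big(1+\sqrt{\frac n{rk}}\Big)+r.
$$
The count follows from $r\le k$ and $n/(rk)\le\max(2,n/k^2)$.

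For a power law, $\rho/n\ge\mathsf T_r/r\ge(2r)^{-a}$. The first $r$ terms of $\Lambda(n\Sigma)$ then sum to at most $\sum_{i\le r}\log(1+(2r/i)^a)=O_a(r)$. $\square$

### B.6 Proof of Theorem 4.5

**Parts 1 and 2.** Let $g_t$ be the gradient estimate at $\theta_t$. Set $\theta_{t+1}=\theta_t-\eta g_t/\|g_t\|$, with no move if $g_t=0$. Smoothness gives
$$
F(\theta_{t+1})\le F(\theta_t)-\eta\|\nabla F(\theta_t)\|+2\eta\|g_t-\nabla F(\theta_t)\|+L\eta^2/2.
$$
Take $\eta=\epsilon/(10L)$ and $\lceil200K\rceil$ steps. By Theorem 4.1 or 4.4, a uniformly random iterate has $\mathbb E\|\nabla F\|\le\epsilon/6$. In part 2, abort if the backward count exceeds six times its expectation bound. Markov's inequality bounds each of the two failure probabilities by $1/6$.

**Part 3.** We chain $N$ independent copies of Lemma B.1, where $N\le K$ is fixed below.

*Construction.* Take $\delta_0=0.01/K$, and call the means $v_1,\dots,v_N$. A sample $z=(z_1,\dots,z_N)$ has one independent block from each law. By (4), $1/\nu$ is at least a large multiple of $\log(Kn)$. Gaussian concentration then shows that, with probability at least $0.9$, all the spectra are at most $4\lambda/U$ and all $\|v_j\|$ lie in $[1/2,2]$. Call such an instance *valid*.

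For $\theta=(x_1,\dots,x_N)$, put
$$
\pi(x)=\frac{x}{\sqrt{1+\|x\|^2}},\qquad h_j=\langle v_j,\pi(x_j)\rangle,\qquad h_0=1.
$$
Fix smooth monotone functions $\psi,\omega:\mathbb R\to[0,1]$. The function $\psi$ is $0$ up to $0.1$ and $1$ from $0.15$ on. The function $\omega$ is $1$ up to $0.05$ and $0$ from $0.1$ on. Define
$$
F(\theta)=\tfrac12\|\theta\|^2-\sum_{j=1}^N\psi(h_{j-1})(2+h_j),\qquad w_j(\theta)=\psi(h_{j-1})\prod_{l\ge j}\omega(h_l),
$$
$$
f(\theta;z)=F(\theta)-\sum_{j=1}^Nw_j(\theta)\langle z_j-v_j,\pi(x_j)\rangle.
$$
Then $\mathbb Ef=F$ and $\mathbb E\nabla f=\nabla F$. We check three properties of valid instances.

*Smoothness and gap.* Each summand of $F$ has bounded Hessian and involves only adjacent blocks. So $\nabla F$ is $\ell_0$-Lipschitz for an absolute constant $\ell_0$. Since $|h_j|\le2$, we have $F(0)-\inf F\le4N$.

*Noise.* At a given $\theta$, let $j-1$ be the last index with $h_{j-1}>0.1$. Every $w_i$ with $i\ne j$ vanishes there together with its gradient. If $j=N+1$, there is no noise.

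Otherwise, note that $\omega'^2\le C(1-\omega)$, because $1-\omega\ge0$ has bounded second derivative. Consequently
$$
\Big\|\nabla\prod_{l\ge j}\omega(h_l)\Big\|^2\le C\sum_{l\ge j}(1-\omega(h_l))\prod_{l'\ge j,\ l'\ne l}\omega(h_{l'})\le C.
$$
The last sum is at most one, being the probability that exactly one of several independent events occurs. Hence $\nabla f-\nabla F=T(\theta)(z_j-v_j)$ for a matrix with $\|T(\theta)\|\le C$. The noise has spectrum at most $C\lambda/U$, and it is Gaussian when the blocks are.

*Gradient size.* We claim that $h_N\le0.15$ implies $\|\nabla F\|\ge c_0$ for an absolute $c_0>0$. Take the first $j$ with $h_j\le0.15$, and write $x,v,h$ for $x_j,v_j,h_j$. With $s=\sqrt{1+\|x\|^2}$,
$$
\nabla_xF=x-b\,\frac{v-h\pi(x)}s,\qquad b=1+\psi'(h_j)(2+h_{j+1})\in[1,C],
$$
where $b=1$ if $j=N$.

If this vector vanishes, then $x=tv/\|v\|$ with $t(1+t^2)^{3/2}=b\|v\|\ge1/2$. This forces $t>1/3$ and $h>1/(2\sqrt{10})>0.15$, a contradiction. The norm of the vector depends continuously on $(\|x\|,\|v\|,\langle x,v\rangle,b)$ and is at least $\|x\|-C$. Compactness proves the claim.

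*Scaling.* Put $\alpha=2\epsilon/c_0$ and replace $f$ by $(\alpha^2\ell_0/L)\,f(L\theta/(\alpha\ell_0);z)$. Choose $N=\lfloor c_1K\rfloor$ with $c_1$ small. The new objective is $L$-smooth and has gap at most $\Delta$. Its noise spectrum is at most $C\alpha^2\lambda/U$, which is at most $\lambda$ by (4). An $\epsilon$-stationary point must have $h_N>0.15$. We continue in the unscaled coordinates.

*Stages.* Treat the output as a final query, so there are at most $Kn$ queries. The *level* of a point is the largest $j\ge0$ with $h_j>0.05$. Let $t_j$ be the index of the first query of level at least $j$. Stage $j$ consists of the queries $t_{j-1}\le t<t_j$. Call it *cheap* if $t_j<\infty$ and it contains at most $\gamma n$ forward and $\gamma k$ backward passes, where $\gamma$ is a small constant. We show that each stage is cheap with probability at most $0.1$.

At a point of level below $j$, the value and gradient of $f$ agree with those of
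$$
f_{<j}(\theta;z)-\psi(h_{j-1})\langle z_j,\pi(x_j)\rangle,\tag{12}
$$
where $f_{<j}$ involves only the $v_i,z_i$ with $i<j$. Indeed, the terms in $v_j$ cancel, and the cutoffs at $h_l$ for $l\ge j$ are constant to first order.

Consider a simulator that knows the blocks before $j$ and answers every query by (12). It needs block $j$ only from the first query with $h_{j-1}>0.05$. From then on, a forward pass costs two measurements and a backward pass costs one read. The simulator records each query point, and stops if answering would exceed the stage budget.

If stage $j$ is cheap, the simulation agrees with the true run up to and including the choice of query $t_j$. Some recorded point then has $h_i>0.05$ for an $i\ge j$.

By Lemma B.1, $\mathbb E\|\bar v_j\|^2\le6\gamma$. Given the enlarged transcript, the recorded points are fixed. The vectors $v_j-\bar v_j$ and $v_i$ for $i>j$ are then centered Gaussian with covariance at most $\nu I$. Since $\|\pi\|\le1$, Markov's inequality and a union bound give
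$$
\mathbb P(\text{stage }j\text{ is cheap})\le\frac{6\gamma}{0.025^2}+K^2n\exp\Big(-\frac{0.025^2}{2\nu}\Big)\le0.1.
$$

*Conclusion.* An $\epsilon$-stationary output on a valid instance completes all $N$ stages. The budgets allow at most $2cK/\gamma$ completed stages that are not cheap, which is at most $N/2$ for small $c$. So at least $N/2$ stages must be cheap. By Markov's inequality, this has probability at most $0.2$. On some valid instance, the output is therefore $\epsilon$-stationary with probability at most $0.2/0.9<2/3$. $\square$

## C Limitation and Future Work

Our results count passes, not arithmetic or wall-clock time. They imply a practical saving only where probes are much cheaper than backward passes. The matrix fit in Algorithm 1 is not claimed to be efficient, the constants are not optimized, and both algorithms are tuned using $\lambda$. We report no experiments and make no claim about which side of the dichotomy a given network falls on.

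The lower bounds for general algorithms concern losses and linear measurements of gradients. A selector that reads $m$ last-layer gradient coordinates is charged $m$ probes, so structure special to that layer could still help. We also do not prove convergence of DivBS itself.

Two logarithmic gaps remain: the backward count in Theorem 4.4 for general spectra when $k<\sqrt n$, and the second term of condition (4).
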